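# Noiseless Distributed Sparse Regression is Cheap Only When One Node Can Solve It Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits $m$ nodes must exchange to learn an $s$-sparse vector in $\mathbb R^d$, $s\ge2$, when each node holds $n$ noiseless Gaussian measurements. The known lower bounds for sparse regression rely on noise and vanish with it. We determine the optimal cost over all interactive protocols. If $n\ge s+1$, it is $\Theta(s\log(ed/s))$. If $n\le s<mn$, it is
$$\max\big\{d/m^{1/\sqrt s},\ d^{\sqrt s/(\sqrt s+1)}\big\}$$
up to a factor $s^{O(1)}e^{O(\sqrt{\log d})}$. For fixed $s$, removing one sample per node therefore raises the cost from logarithmic to polynomial in $d$, however many nodes take part. We also obtain a memory–sample trade-off for noiseless sparse regression, and we locate the transition under polynomially small noise.

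## I. Introduction

Sparse linear models arise in compressed sensing, feature selection and sensor networks, where the observations are often spread over many devices. We consider $m$ nodes and an unknown vector $\theta$ in
$$\mathcal S=\{\theta\in\mathbb R^d:\ \|\theta\|_0\le s,\ \|\theta\|\le1\}.$$
Node $l$ holds a matrix $A_l\in\mathbb R^{n\times d}$ and the observation
$$y_l=A_l\theta. \tag{1}$$

A good estimate of $\theta$ can be written down in about $s\log d$ bits. We ask whether the nodes can find one with a comparable amount of communication.

Under substantial noise, the cost is known to grow polynomially with $d$, because each sample says little about any one coordinate. Without noise this explanation fails. A single sample refutes any fixed wrong guess, and $s+1$ samples determine $\theta$ exactly [1]. To our knowledge, it has been open whether a polynomial cost persists in model (1). We show that it does precisely when $n\le s$, and we find its exponent.

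### A. Literature survey

Lower bounds for estimation under communication constraints were developed in [2], [3]. For sparse regression, Steinhardt and Duchi [4] proved a memory–sample trade-off, and Braverman et al. [5] treated fully interactive protocols. These regression bounds require additive noise and become trivial as it tends to zero. The authors of [5] also ask whether the cost per node should scale with $n$ or with $d$ when $n<d$. Related bounds are known for sparse means [6] and for a correlated pair of coordinates [7].

Lower bounds for noiseless regression have concerned dense vectors. They cover worst-case linear systems [8] and the dependence on accuracy for Gaussian samples under limited memory [9], [10]. In those problems the answer itself has at least $d$ bits.

Among algorithms, the methods of [11], [12] send $d$-dimensional vectors. The voting methods of [13], [14] use sublinear communication when the local signal is sufficiently strong. Our protocol combines matching pursuit [15] with reports of unusually large entries. Such reports appear in [13], [16], and our exponent is akin to those in the search for correlated pairs [17].

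Our lower bound uses the Hellinger decomposition of [18], [5] and a concentration inequality of Maurer [19]. We also regularize a sum by a linear program with degree caps, a device used for subgraph counts in [20].

### B. Contributions

1. We prove a polynomial lower bound for noiseless sparse regression that holds for every interactive protocol and every $n\le s$.
2. We give a protocol with the same exponent. For $s=d^{o(1)}$, this determines the cost up to a factor $d^{o(1)}$ whenever $mn>s$.
3. We derive a memory–sample trade-off that needs no noise and allows several passes.
4. We show that under noise of level $d^{-\gamma}$, for growing $s$, the transition moves to $n\approx(1+1/\gamma)s$.

### C. Notation

We write $\|\cdot\|$ for the Euclidean norm, and
$$\Lambda=\ln d,\qquad \rho=\frac1{\sqrt s},\qquad \alpha=\frac1{1+\rho}=\frac{\sqrt s}{\sqrt s+1}.$$
The letters $c,C,d_0$ denote positive absolute constants. The standard Gaussian measure on a space of matrices is $\mu$, and $\|\cdot\|_\mu$ is its $L^2$ norm. If $w$ is a function of $s$ columns and $I\subseteq[s]$, then $w_I$ is obtained by integrating the columns outside $I$ against $\mu$. The squared Hellinger distance is $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$.

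## II. Pursuit Algorithm and Theoretical Analysis

We take $2\le s\le d$ and work under two assumptions.

**Assumption 1.** All entries of $A_1,\dots,A_m$ are independent $N(0,1)$ variables.

**Assumption 2.** The nodes write bits on a common blackboard. The transcript and the public coins determine who writes next, and they determine the final estimate $\hat\theta$. Randomness, local computation and the number of rounds are unrestricted.

A protocol is *successful* if $\Pr(\|\hat\theta-\theta\|\le1/2)\ge2/3$ for every $\theta\in\mathcal S$. Its *cost* is its maximum transcript length. Let $B^*$ be the least cost of a successful protocol.

Our main upper bound comes from Algorithm 1. Each of its steps uses fresh nodes. Such a node takes one sample $(a,y)$ and forms the residual $r=y-\langle a,\hat\theta\rangle$.

> **Algorithm 1: Pursuit by rare reports**
>
> *Input:* batch size $N$, threshold $t$. *Initialization:* $\hat\theta\leftarrow0$.
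>
> *Repeat $\lceil16s\Lambda\rceil$ times:*
> 1. $\lceil C\Lambda^3\rceil$ nodes write $r$, clipped to $[-d,d]$ and rounded to precision $d^{-3}$. Let $\hat\sigma$ be the root mean square. Stop if $\hat\sigma\le1/(2d)$.
> 2. Each of $N$ nodes writes the list $\{j:|a_j|\ge t\}$ if $r\ge t\hat\sigma$, and an empty list otherwise.
> 3. $\lceil Cs\Lambda\rceil$ nodes write $\operatorname{sign}(a_jr)$ for every listed $j$. Let $g_j$ be the average.
> 4. Choose a listed $j$ that maximizes $|g_j|$, and add $\operatorname{sign}(g_j)\,\rho\hat\sigma/3$ to $\hat\theta_j$.
>
> *Output:* $\hat\theta$.

We begin with the inequality behind the lower bounds.

**Theorem 1 (Information inequality).** Let $n=s$, $d\ge d_0$ and $m\le d/(s^9\Lambda^3)$. If $s=2$, assume also that $m\le d^{0.6}$. Every successful protocol of cost $B$ satisfies
$$(B+m)\,m^{\rho}\ \ge\ d\,s^{-2}e^{-4\sqrt\Lambda}. \tag{2}$$
If $s=3$ and each node writes at most $b\ge1$ bits, then also
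$$mb\ \ge\ c\,d\,\Lambda^{-5/2}. \tag{3}$$

The factor $m^\rho$ in (2) reflects a real saving. Among many nodes, a few hold unusually informative samples, and Algorithm 1 exploits them.

**Theorem 2 (Communication cost).** Let $\Gamma=s^Ce^{C\sqrt\Lambda}$.

(a) If $n\ge s+1$, then $B^*=\Theta(s\log(ed/s))$.

(b) If $n\le s<mn$, then
$$\Gamma^{-1}\max\{d/m^{\rho},\,d^{\alpha}\}\ \le\ B^*\ \le\ \Gamma\max\{d/m^{\rho},\,d^{\alpha}\}.$$
The upper bound in (b) is attained with error $1/d$ in place of $1/2$.

As a numerical example, take $s=4$. With five samples per node, $O(\log d)$ bits suffice. With four samples per node, two nodes need $d^{1+o(1)}$ bits, $\sqrt d$ nodes need $d^{3/4+o(1)}$ bits, and an unlimited supply of nodes needs $d^{2/3+o(1)}$ bits.

Theorem 2 also answers the noiseless form of the question in [5]. Let $m$ and $s$ be $d^{o(1)}$, with $mn>s$. The average cost per node is $d^{1+o(1)}$ if $n\le s$, and $O(s\log d)$ otherwise.

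**Corollary 1 (Memory).** Let $s\ge3$ and $d\ge d_0$. A successful streaming algorithm that makes $k$ passes over $T$ noiseless samples, and keeps $b$ bits between samples, satisfies
$$kTb\ge c\,d/\Lambda^3 .$$
For $Cs\Lambda\le b\le d$, one pass with $T=O(s^2\Lambda^4d/b)$ suffices.

These lower bounds remain valid with independent additive noise, since the nodes could add it themselves. The next theorem shows that the transition does not depend on exact measurements.

**Theorem 3 (Small noise).** Fix $\gamma>0$ and $\eta\in(0,1)$. Add independent $N(0,\sigma^2)$ noise to each observation, with $\sigma=d^{-\gamma}$. Let $d\to\infty$ and $s\to\infty$ with $s=d^{o(1)}$.

(a) If $n\ge\big(1+\frac{1+\eta}{\gamma}\big)s$, then $O(s\log d)$ bits suffice.

(b) If $n\le\big(1+\frac{1-\eta}{\gamma}\big)s$, then $d^{1-o(1)}$ bits are necessary, for any $m$.

All proofs are in Section IV.

### A. Comparison with the analysis of noisy models

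1. As in [5], we first reduce the problem to changing the data of a single node.
2. Direct-sum arguments then reveal all coordinates of $\theta$ but one. In model (1), this leaves mutually singular distributions. We instead keep the whole support hidden.
3. Noise is replaced by the fact that, for $n\le s$, very many supports explain a node's data. No single column carries much of their total weight.
4. This small weight per column gives exponential concentration for every posterior probability. As a result, a short message changes the posterior very little.

## III. Conclusion

For $s=d^{o(1)}$, noiseless sparse regression can be solved with $d^{o(1)}$ bits exactly when a single node holds more than $s$ samples. Below that threshold, more nodes reduce the cost only to $d^{\sqrt s/(\sqrt s+1)+o(1)}$. Our bounds leave a gap that is polynomial in $s$, so they do not determine the exponent when $s$ is a fixed power of $d$.

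## IV. Details of Theoretical Proofs

We assume $d\ge d_0$ throughout. Bounded $d$ affects only the constants in Theorem 2.

### A. Useful Lemmas

The first two lemmas are quoted.

**Lemma 1** ([18]; [5, Lemma 2]). Fix a blackboard protocol and two input distributions $P,Q$, with independent inputs at the nodes. Let $\Pi_Q$ and $\Pi_P$ be the transcript laws when all inputs have law $Q$ and law $P$, respectively. Let $\Pi_l$ be the law when input $l$ has law $P$ and the others have law $Q$. Then
$$h^2(\Pi_P,\Pi_Q)\le C\sum_l h^2(\Pi_l,\Pi_Q).$$

**Lemma 2** ([19]; see [21, Theorem 7]). Let $Z\ge0$ be a function of independent variables, and let $Z_k$ be its infimum over the $k$th variable. Suppose that $Z-Z_k\le1$ for all $k$ and $\sum_k(Z-Z_k)^2\le Z$. Then, for $x>0$,
$$\Pr(|Z-\mathbb EZ|>x)\le2\exp\Big(-\frac{x^2}{2\mathbb EZ+x}\Big).$$

The next lemma gives the moments of a Gaussian likelihood ratio.

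**Lemma 3.** Take $n$ independent copies of a centered Gaussian pair with correlation $r\in(0,1)$. Let $\mathcal L$ be the ratio of their joint density to the product of the marginal densities. Under the joint law, for $0\le q<1/r$,
$$\mathbb E\mathcal L^q=(1-r^2)^{-qn/2}(1-q^2r^2)^{-n/2}.$$

*Proof.* Scale each pair to unit variances, and let $U,V$ be its standardized sum and difference. These are independent $N(0,1)$ variables. The pair contributes $r(U^2-V^2)/2-\frac12\ln(1-r^2)$ to $\ln\mathcal L$. Integrating gives the formula. ∎

The last lemma is the main tool. Let $A\sim\mu$ have $sD$ labeled columns $A_{ij}$, $i\in[s]$, $j\in[D]$, and possibly further columns. For $J\in[D]^s$, put $A_J=(A_{1J_1},\dots,A_{sJ_s})$.

Let $w$ be a probability density with respect to $\mu$ on $n\times s$ matrices. Let $\pi$ be the law of $(J,z)$, where $J$ is uniform and $z\sim w\,d\mu$ is independent of $J$. For an event $R$ with $\mu(R)>0$, put
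$$u_R(J,z)=\frac{\mu(R\mid A_J=z)}{\mu(R)} .$$

**Lemma 4.** Let $0\le v\le w$, and suppose that $v_{\{i\}}\le K$ for every $i$. There is a function $e(A)\ge0$ with
$$\mathbb Ee\le\int(w-v)\,d\mu+\frac{2sD}{K}\sum_{|I|\ge2}D^{-|I|}\|v_I\|_\mu^2 \tag{4}$$
such that, for every $R$ with $\mu(R)>0$,
$$\int(1-\sqrt{u_R})^2d\pi\le37\Lambda\,a_R+d^{-2}, \tag{5}$$
where
$$a_R=\frac{2sK}{D}\Big(2+\ln\frac1{\mu(R)}\Big)+\mathbb E[e\mid R]+\mathbb Ee .$$
If $v=0$, we may take $K=0$ and omit the last term of (4).

*Proof.* Put $\kappa=2K/D$. Give each tuple the weight $x_J=D^{-s}v(A_J)$, and each column the load $\ell_{ij}=\sum_{J:J_i=j}x_J$. Define
$$e(A)=D^{-s}\sum_J(w-v)(A_J)+\sum_{i,j}\ell_{ij}\mathbf 1\{\ell_{ij}>\kappa\}.$$

*Overloaded columns.* The conditional mean $\bar\ell_{ij}=\mathbb E[\ell_{ij}\mid A_{ij}]$ equals $v_{\{i\}}(A_{ij})/D$, which is at most $\kappa/2$. Hence
$$\ell_{ij}\mathbf 1\{\ell_{ij}>\kappa\}\le4(\ell_{ij}-\bar\ell_{ij})^2/\kappa .$$

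Consider two tuples through $(i,j)$ that agree exactly on $I$. If $I=\{i\}$, their weights are independent given $A_{ij}$. Otherwise, the expected product of their weights is $D^{-2s}\|v_I\|_\mu^2$, and there are at most $D^{2s-1-|I|}$ such pairs. Therefore
$$\mathbb E(\ell_{ij}-\bar\ell_{ij})^2\le\sum_{I\ni i,\ |I|\ge2}D^{-1-|I|}\|v_I\|_\mu^2 .$$
Summing over $i$ and $j$ proves (4).

*A capped sum.* For a set $G$ of pairs $(J,z)$, let
$$U(A)=D^{-s}\sum_Jw(A_J)\mathbf 1_G(J,A_J).$$
Then $\mathbb EU=\pi(G)$ and $\mathbb E[U\mid R]=\int_Gu_R\,d\pi$. Let $V(A)$ be the maximum of $\sum_Jx'_J$ subject to
$$0\le x'_J\le x_J\mathbf 1_G(J,A_J),\qquad \sum_{J:J_i=j}x'_J\le\kappa\quad\text{for all }i,j.$$
Discarding the tuples through overloaded columns gives a feasible solution. Thus $U-e\le V\le U$.

Take an optimal solution and delete the tuples through one column. What remains is feasible for every value of that column. Changing the column therefore lowers $V$ by at most its load in the optimal solution. These loads are at most $\kappa$ and sum to $sV$. Lemma 2 consequently applies to $Z=V/(s\kappa)$. If $\mathbb EV=0$, no concentration is needed and (6) below is immediate.

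Put $W=(Z-\mathbb EZ)^2/(2\mathbb EZ+|Z-\mathbb EZ|)$. Lemma 2 gives $\Pr(W>x)\le2e^{-x}$, so
$$\mathbb E[W\mid R]\le2+\ln(1/\mu(R)).$$
Also $|Z-\mathbb EZ|\le\sqrt{2W\,\mathbb EZ}+W$. Jensen's inequality and $\mathbb EV\le\pi(G)$ now give, for every $G$,
$$\Big|\int_G(u_R-1)\,d\pi\Big|\le\sqrt{2a_R\,\pi(G)}+a_R. \tag{6}$$

*Level sets.* For $0<x\le1$, apply (6) to $\{u_R\ge1+x\}$ and to $\{u_R\le1-x\}$. Each of these sets has measure at most $8a_R/x^2$. Applying (6) once more gives $\int_{u_R\ge2}(u_R-1)\,d\pi\le5a_R$. On the remaining set,
$$\int_{u_R<2}(u_R-1)^2d\pi\le d^{-2}+\int_{1/d}^12x\,\frac{16a_R}{x^2}\,dx=d^{-2}+32\Lambda a_R .$$
Since $(1-\sqrt u)^2\le\min\{|u-1|,(u-1)^2\}$, inequality (5) follows. ∎

### B. Proof of Theorem 1

**Step 1: The prior.** Put $D=\lfloor d/s\rfloor$, $\epsilon=1/(s\Lambda)$ and $\delta=\epsilon/\sqrt m$. Choose $s$ disjoint blocks of $D$ coordinates. Draw the following independently:

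- $J$, uniform on $[D]^s$;
- $\xi_1,\dots,\xi_{s-1}$, each uniform on $[(1-\epsilon)\rho,\rho]$;
- $\|\xi\|^2$, uniform on $[1-\delta,1]$.

These determine $\xi_s>0$. Let $\theta$ have entry $\xi_i$ at position $J_i$ of block $i$, and zeros elsewhere. Writing $f$ for the Lebesgue density of $\xi$, we have
$$\Big|\frac{s\xi_i^2}{\|\xi\|^2}-1\Big|\le\frac4\Lambda,\qquad \|f\|_\infty\le\frac{2}{\delta(\epsilon\rho)^{s-1}}\le2\sqrt m\,(s^{3/2}\Lambda)^s. \tag{7}$$
By averaging, we fix all coins so that the protocol is deterministic and succeeds with probability at least $2/3$ under this prior.

Consider one node. The matrix $z=A_J$ is a standard Gaussian $s\times s$ matrix, independent of $(J,\xi)$, and $y=z\xi$. Let $p$ be the density of $y$. Given $z$, the observation has the density
$$p(y\mid z)=f(z^{-1}y)/|\det z| .$$
No such density would exist for $n=s+1$.

Put $w_y(z)=p(y\mid z)/p(y)$. Given $y$, the pair $(J,z)$ has the law $\pi$ of Lemma 4 with $w=w_y$. We call this law $\pi_y$. The marginals of $w_y$ are $w_{y,I}(z_I)=p(y\mid z_I)/p(y)$.

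**Step 2: Truncation.** Put $Y^2=10s\Lambda$ and $K_0=m^\rho e^{3\sqrt\Lambda}$. Let $v_y(z)=w_y(z)$ if
$$\|y\|\le Y,\qquad|\det z|\ge d^{-2}\|y\|,\qquad w_{y,\{i\}}(z_i)\le K_0\ \text{ for all }i, \tag{8}$$
and let $v_y(z)=0$ otherwise. Define
$$K_y=\min\{K_0,1/p(y)\}\,\mathbf 1\{\|y\|\le Y\}.$$

Given $z_i$ and $\xi$, the vector $y$ is Gaussian with variance at least $0.4$ per coordinate. Thus $p(y\mid z_i)\le1$ and $p(y)\le1$. It follows that $v_{y,\{i\}}\le K_y$, and that $K_y\ge1$ when $\|y\|\le Y$.

Let $e_y$ be the function that Lemma 4 supplies for $(w_y,v_y,K_y)$. We will show that
$$\mathbb E_{y\sim p}\,\mathbb Ee_y\le C/(m\Lambda^2). \tag{9}$$
The first term of (4), averaged over $y$, is the probability that (8) fails. We treat its three conditions in turn.

A chi-square tail bound gives $\Pr(\|y\|>Y)\le d^{-2}$.

Next, rotate the columns of $z$ so that the first is $y/\|\xi\|$, and project the others onto $y^\perp$. This gives
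$$|\det z|=\frac{\|y\|}{\|\xi\|}\,|\det M|, \tag{10}$$
where $M$ is a standard Gaussian $(s-1)\times(s-1)$ matrix independent of $(\xi,y)$. The variable $|\det M|$ is a product of independent chi variables $\chi_1,\dots,\chi_{s-1}$. Its density is bounded by an absolute constant, because $\chi_1$ has bounded density, $\mathbb E\chi_2^{-1}<2$, and $\mathbb E\chi_k^{-1}\le1$ for $k\ge3$. The second condition therefore fails with probability at most $Cd^{-2}$.

For the third condition, let $I$ be a nonempty proper subset of $[s]$, and put $r_I=\|\xi_I\|/\|\xi\|$. The map $(a,b)\mapsto a^{1+q}b^{-q}$ is jointly convex. Conditioning on $\xi$ and applying Lemma 3 to $(z_I\xi_I,y)$ gives
$$\mathbb E\,w_{y,I}(z_I)^q\le\mathbb E_\xi\big[(1-r_I^2)^{-qs/2}(1-q^2r_I^2)^{-s/2}\big], \tag{11}$$
provided that $qr_I<1$ for all $\xi$.

By (7), $r_{\{i\}}\le\bar\rho:=(1+2/\Lambda)\rho$. Also $-\frac s2\ln(1-\bar\rho^2)\le1$. Hence $X=(\ln w_{y,\{i\}}(z_i)-1)/\bar\rho$ satisfies
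$$\mathbb Ee^{\lambda X}\le(1-\lambda^2)^{-s/2}\le\exp\frac{s\lambda^2}{2(1-\lambda)},\qquad0<\lambda<1 .$$
Chernoff's bound gives $\Pr(X>L+\sqrt{2sL})\le e^{-L}$. Take $L=\ln(ms\Lambda^2)\le\Lambda$. Then $1+\bar\rho(L+\sqrt{2sL})\le\ln K_0$. By a union bound over $i$, the third condition fails with probability at most $1/(m\Lambda^2)$.

**Step 3: Second moments.** For proper $I$, inequality (11) with $q=1$ gives
$$\mathbb E_y\|v_{y,I}\|_\mu^2\le\mathbb E(1-r_I^2)^{-s}\le(2s)^{2|I|}. \tag{12}$$
Here we use $r_I^2\le1.1|I|/s$ when $|I|\le s/2$, and $1-r_I^2\ge1/(2s)$ otherwise.

For $I=[s]$, we use (10), the bounded density of $|\det M|$, and (7):
$$\begin{aligned}\mathbb E_y\|v_y\|_\mu^2&=\int\mathbb E\big[p(y\mid z)\mathbf 1\{\text{(8) holds}\}\mid y\big]\,dy\\&\le\|f\|_\infty\,\mathbb E\Big[\frac{\mathbf 1\{|\det M|\ge d^{-2}/2\}}{|\det M|}\Big]\int_{\|y\|\le Y}\frac{dy}{\|y\|}\\&\le C\|f\|_\infty\Lambda Y^{s-1}\ \le\ C\sqrt m\,(4s^2\Lambda^2)^s .\end{aligned}$$

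The second term of (4), averaged over $y$, is therefore at most
$$\frac{Cs^7}{D}+CsD\sqrt m\,\Big(\frac{4s^2\Lambda^2}{D}\Big)^s .$$
The first summand is $O(1/(m\Lambda^2))$ by the hypothesis on $m$. The second is at most $Cs^9\Lambda^6\sqrt m/d^2$ for $s\ge3$, and at most $C\Lambda^4\sqrt m/d$ for $s=2$. The hypotheses make both of these $O(1/(m\Lambda^2))$. This proves (9).

**Step 4: Changing one node.** Let $P_\theta$ be the law of a node's data. Let $Q$ be the law under which $A\sim\mu$ and $y\sim N(0,I_s)$ are independent. We use four transcript laws:

- $\Pi_0$: every node has law $Q$;
- $\Pi^\theta$: every node has law $P_\theta$;
- $\Pi_l^\theta$: node $l$ has law $P_\theta$, and the others have law $Q$;
- $\tilde\Pi_l^\theta$: the same as $\Pi_l^\theta$, except that $A_l$ is replaced by an independent copy.

In the last law, $y_l\sim N(0,\|\theta\|^2I_s)$. Hence
$$h^2(\tilde\Pi_l^\theta,\Pi_0)\le Cs\delta^2\le C/(m\Lambda^2). \tag{13}$$

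The inputs that produce a transcript $\tau$ form a product set $\prod_kR_{k,\tau}$. Let $R=R_{l,\tau,y}=\{A:(A,y)\in R_{l,\tau}\}$. Given $y_l=y$, the probability of $\tau$ under $\tilde\Pi_l^\theta$ is
$$q_y(\tau)=\mu(R)\prod_{k\ne l}Q(R_{k,\tau}).$$
Under $\Pi_l^\theta$, given also $(A_l)_J=z$, it is $q_y(\tau)u_R(J,z)$. Transcripts with $\mu(R)=0$ can be ignored because $w_y$ is a density.

Neither probability depends further on $\xi$. Joint convexity of $h^2$ therefore gives
$$\mathbb E_\theta h^2(\Pi_l^\theta,\tilde\Pi_l^\theta)\le\tfrac12\,\mathbb E_{y\sim p}\sum_\tau q_y(\tau)\int(1-\sqrt{u_R})^2d\pi_y .$$

Define
$$H_l(y)=\sum_\tau q_y(\tau)\ln\frac1{\mu(R_{l,\tau,y})}.$$
When all inputs have law $Q$, the matrix $A_l$ has law $\mu(\cdot\mid R)$ given $\tau$ and $y_l=y$. Thus $\sum_\tau q_y(\tau)\mathbb E[e_y\mid R]=\mathbb Ee_y$. Combining (5), (9), (13), the triangle inequality for $h$ and Lemma 1, we obtain
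$$\mathbb E_\theta h^2(\Pi^\theta,\Pi_0)\le\frac C\Lambda+\frac{Cs^2\Lambda}{d}\sum_{l=1}^m\mathbb E_{y\sim p}\big[K_y(1+H_l(y))\big]. \tag{14}$$

**Step 5: Counting bits.** If two draws from the prior are within $1/2$ of the same vector, their supports intersect. For independent draws, this has probability at most $s/D$. An estimate that is independent of $\theta$ therefore succeeds with probability at most $\sqrt{s/D}\le1/6$.

It follows that the mean total variation distance between $\Pi^\theta$ and $\Pi_0$ is at least $1/2$. Total variation is at most $\sqrt2\,h$, so the left side of (14) is at least $1/8$.

When all inputs have law $Q$, the product structure gives
$$\sum_l\mathbb E_{y\sim N(0,I_s)}H_l(y)=H(\tau\mid y_1,\dots,y_m)\le B,$$
where $H(\cdot\mid\cdot)$ is conditional entropy. The density $p$ is at most $(1-\delta)^{-s/2}\le2$ times the standard Gaussian density. The sum in (14) is thus at most $K_0(m+2B)$, which proves (2).

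Now suppose that node $l$ writes at most $b$ bits. Fix $y_l$ and the data of the other nodes. The sets $R_{l,\tau,y}$ that can occur then partition the matrices into at most $2^b$ cells. Hence $H_l(y)\le b$ for every $y$. For $s=3$,
$$\mathbb E_{y\sim p}K_y\le\operatorname{vol}\{y:\|y\|\le Y\}\le C\Lambda^{3/2}.$$
Substituting these two bounds into (14) proves (3). ∎

### C. Proof of Theorem 2

**Recovery from $s+1$ samples.** Let $A$ have $n'\ge s+1$ rows. For a support $S$ of size $s$, restrict $A$ to $\mathbb R^S+\mathbb R\theta$. In an orthonormal basis, this is a standard Gaussian matrix with $k\le s+1$ columns.

If its least singular value is below $x$, then some column is within $x\sqrt k$ of the span of the others. That distance is a chi variable with at least $n'-s$ degrees of freedom. A union bound shows that
$$\|A(\theta'-\theta)\|\ge x\|\theta'-\theta\|\quad\text{for all }\theta'\in\mathcal S, \tag{15}$$
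except with probability at most
$$d^s(s+1)\big(x\sqrt{s+1}\big)^{n'-s}. \tag{16}$$
For $n'=s+1$ and $x=d^{-s-2}$, this probability is $O(d^{-1/2})$.

**Part (a).** By (15), one node recovers $\theta$. It writes the nearest point of a $1/2$-net of $\mathcal S$, which has at most $\binom ds5^s$ points.

Conversely, the Gilbert–Varshamov argument gives $\exp(cs\ln(ed/s))$ points of $\mathcal S$ at mutual distances greater than $1$. Once its coins are fixed, a protocol of cost $B$ has at most $2^B$ outputs. Each output is close to at most one of these points, and the lower bound follows.

**Part (b), lower bound.** Extra samples can only help, so we take $n=s$. At most $B$ nodes ever write, and the nodes' data are i.i.d. We may therefore give the $k$th new writer the data of node $k$, without changing the transcript law. This leaves $m'=\min\{m,B\}$ nodes.

If $m'>d/(s^9\Lambda^3)$, then $B\ge d/\Gamma$. If $s=2$ and $m'>d^{0.6}$, then both $B$ and $m$ exceed $d^\alpha$. The claim holds in both cases.

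Otherwise, (2) gives $B(m')^\rho\ge d/\Gamma$. Using $m'\le m$, we get $B\ge d/(\Gamma m^\rho)$. Using $m'\le B$, we get $B\ge d^\alpha/\Gamma$.

**Part (b), upper bound.** Put $m_*=\min\{m,d^\alpha\}$, so that the target cost is $\Gamma d/m_*^\rho$.

Suppose first that $m_*<s^2e^{6\sqrt\Lambda}$. The nodes write $s+1$ complete samples, clipped to $[-d,d]$ and rounded to precision $d^{-s-6}$. This takes $O(s^2d\Lambda)$ bits, which is within the target. By (15), least squares over $\mathcal S$ on the rounded data has error at most $1/d$ with high probability.

Otherwise, run Algorithm 1 with
$$N=\Big\lfloor\frac{m_*}{40s\Lambda}\Big\rfloor,\qquad N_0=Ne^{-5\sqrt\Lambda}\ge1,\qquad t^2=(1+\rho)\ln N_0\le\Lambda .$$
It uses at most $m_*$ nodes. Consider an iteration in which $\Delta=\theta-\hat\theta$ is supported within the support of $\theta$ and has norm at most $1$. Each of the following three claims fails with probability at most $d^{-3}$.

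*Step 1 estimates the scale.* Chi-square concentration gives
$$\big|\hat\sigma-\|\Delta\|\big|\le\|\Delta\|/(2\Lambda)+d^{-3}.$$
If the algorithm stops, then $\|\Delta\|\le1/d$. If it continues, then $\hat\sigma$ has relative error at most $1/\Lambda$.

*Step 2 lists a largest coordinate $j_*$ of $\Delta$.* The standard Gaussian variables $\operatorname{sign}(\Delta_{j_*})a_{j_*}$ and $r/\|\Delta\|$ have correlation at least $\rho$. A node lists $j_*$ if both exceed $t+1$. By Slepian's inequality, this is least likely when the correlation equals $\rho$. Integrating that density over $[t+1,t+2]^2$ gives probability at least
$$c\exp\Big(-\frac{(t+2)^2}{1+\rho}\Big)\ge\frac{c'e^{-4\sqrt\Lambda}}{N_0}=\frac{c'e^{\sqrt\Lambda}}N .$$
So one of the $N$ nodes lists $j_*$.

*Step 3 tests the candidates.* The mean of $g_j$ is $\frac2\pi\arcsin(\Delta_j/\|\Delta\|)$. By Hoeffding's inequality, every $g_j$ is within $\rho/10$ of its mean.

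Since $\frac2\pi x\le\frac2\pi\arcsin x\le x$ on $[0,1]$, the chosen coordinate satisfies $|\Delta_j|\ge0.4\rho\|\Delta\|$, and $g_j$ has the sign of $\Delta_j$. Step 4 therefore preserves the support condition and multiplies $\|\Delta\|^2$ by at most $1-1/(8s)$. After $\lceil16s\Lambda\rceil$ iterations, $\|\Delta\|\le1/d$.

It remains to count bits. If $\Delta_j=0$, then $a_j$ is independent of $r$, and a node lists $j$ with probability at most $6e^{-t^2}$. The expected total length of the lists in one iteration is thus at most
$$N\big(s+6dN_0^{-1-\rho}\big).$$
Each listed index costs $O(s\Lambda)$ bits. Since $m_*\le d/m_*^\rho$, the expected cost up to the first failure is at most $s^Ce^{C\sqrt\Lambda}d/m_*^\rho$. We abort at ten times this bound and apply Markov's inequality. ∎

### D. Proof of Corollary 1

Restrict to $3$-sparse vectors, and divide the stream among $m=\lceil T/3\rceil$ nodes. In each pass, every node writes the memory state reached after its samples. Each node then writes at most $kb$ bits. Either $m>d/(3^9\Lambda^3)$ or (3) applies, and both cases give the lower bound.

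For the upper bound, omit Step 2 of Algorithm 1. Run Step 3 on all coordinates, in groups of $\Theta(b/\Lambda)$, with fresh samples for each group. Retain only the best coordinate found so far. Storing $\hat\theta$ to precision $d^{-3}$ takes $O(s\Lambda)$ bits. Each of the $O(s\Lambda)$ iterations uses $O(\Lambda^3+s\Lambda^2d/b)$ samples. ∎

### E. Proof of Theorem 3

In this subsection, constants may depend on $\gamma$ and $\eta$.

**Part (a).** One node uses $n'=s+\lceil(1+\eta)s/\gamma\rceil$ samples. With $x=n'\sigma$, the probability (16) is $d^{-(\eta-o(1))s}$. With probability tending to one, the noise vector has norm at most $2\sigma\sqrt{n'}$. By (15), least squares over $\mathcal S$ then has error at most $4/\sqrt{n'}=o(1)$. The node writes the nearest point of a $1/4$-net.

**Part (b).** We may take $n=s+\lfloor(1-\eta)s/\gamma\rfloor$, so that $s<n\le Cs$. Suppose that $B\le d^{1-\beta}$ for a fixed $\beta>0$. As before, we may assume $m\le B$.

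Use the prior from the proof of Theorem 1, now with $y=z\xi+\sigma g$ and $g\sim N(0,I_n)$. Under $Q$, let $y\sim N(0,(1+\sigma^2)I_n)$. In (8), drop the determinant condition and take $Y^2=10(n+\Lambda)$. Then $\Pr(\|y\|>Y)\le d^{-5/4}$.

Noise only lowers the correlations $r_I$, so (11) holds with $n$ in place of $s$ in the exponents. The same Chernoff bound permits
$$K_0=\exp\big(C+\bar\rho(L+\sqrt{2nL})\big)=d^{o(1)},\qquad K_y=K_0\mathbf 1\{\|y\|\le Y\}.$$
The bound (12) becomes $(2s)^{C|I|}$. Proper subsets therefore contribute at most $d^{-1+o(1)}$ to the second term of (4).

For $I=[s]$, note that $1/p(y)\le C^nd^{10}$ when $\|y\|\le Y$. Let $\xi'$ be an independent copy of $\xi$. Then
$$\begin{aligned}\mathbb E_y\|v_y\|_\mu^2&\le C^nd^{10}\iint p(y\mid z)^2\,dy\,d\mu(z)\\&=C^nd^{10}\,\mathbb E\big[2\pi(\|\xi-\xi'\|^2+2\sigma^2)\big]^{-n/2}\\&\le C^{n+1}d^{10}\,\|f\|_\infty\,\sigma^{s-n}\ \le\ d^{(1-\eta+o(1))s}.\end{aligned}$$
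The equality evaluates at zero the density of the difference of two observations that share $z$. Since $D^{-s}=d^{-(1-o(1))s}$ and $s\to\infty$, this subset contributes at most $d^{-2}$ to (4). Thus (9) holds.

Steps 4 and 5 of the proof of Theorem 1 use the model in four further ways:

- Given $(J,z,y)$, the columns outside $J$ are independent standard Gaussians.
- Given $y$, the pair $(J,z)$ has law $\pi_y$.
- Inequality (13) holds, now with $Cn\delta^2$ as the middle term.
- The density $p$ is at most $(1-\delta)^{-n/2}\le2$ times the density of $y$ under $Q$.

All four hold here. Hence (14) gives $B+m\ge cd/(s^2\Lambda K_0)=d^{1-o(1)}$, which contradicts $m\le B\le d^{1-\beta}$. ∎

## References

[1] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403.

[2] Y. Zhang, J. Duchi, M. I. Jordan and M. J. Wainwright, "Information-theoretic lower bounds for distributed statistical estimation with communication constraints," NIPS, 2013.

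[3] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," NIPS, 2014.

[4] J. Steinhardt and J. Duchi, "Minimax rates for memory-bounded sparse linear regression," COLT, 2015.

[5] M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," STOC, 2016; arXiv:1506.07216.

[6] J. Acharya, C. L. Canonne, Z. Sun and H. Tyagi, "The role of interactivity in structured estimation," COLT, 2022.

[7] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," COLT, 2018.

[8] S. Vempala, R. Wang and D. P. Woodruff, "The communication complexity of optimization," SODA, 2020.

[9] V. Sharan, A. Sidford and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," STOC, 2019.

[10] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, 2026.

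[11] J. D. Lee, Q. Liu, Y. Sun and J. E. Taylor, "Communication-efficient sparse regression," *J. Mach. Learn. Res.*, vol. 18, 2017.

[12] J. Wang, M. Kolar, N. Srebro and T. Zhang, "Efficient distributed learning with sparsity," ICML, 2017.

[13] C. Amiraz, R. Krauthgamer and B. Nadler, "Distributed sparse normal means estimation with sublinear communication," arXiv:2102.03060.

[14] C. Amiraz, R. Krauthgamer and B. Nadler, "Recovery guarantees for distributed-OMP," arXiv:2209.07230.

[15] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, vol. 41, 1993.

[16] U. Hadar and O. Shayevitz, "Distributed estimation of Gaussian correlations," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[17] M. Dubiner, "Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

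[18] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," APPROX-RANDOM, 2009.

[19] A. Maurer, "Concentration inequalities for functions of independent variables," *Random Structures & Algorithms*, vol. 29, 2006.

[20] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova and A. Smith, "Analyzing graphs with node differential privacy," TCC, 2013.

[21] A. Maurer and M. Pontil, "Empirical Bernstein bounds and sample variance penalization," COLT, 2009.
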